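\documentclass[11pt, letterpaper]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{setspace}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{On the Complexity of Pessimistic Bilevel Linear Programs \\ with Two Follower Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Ketkov and Prokopyev that \textit{pessimistic} bilevel linear programs (BLPs) with a fixed number of follower variables are strongly $\mathrm{NP}$-complete. First, we obtain hardness by assigning a tangent of a parabola to each clause of a Boolean formula. The reduction is verified by substituting one point per clause. Second, we derive membership in $\mathrm{NP}$ from a feasible-direction argument. Neither part involves dual programs or bases. Finally, the reduction uses only \textit{two} follower variables, which is the least possible number unless $\mathrm{P}=\mathrm{NP}$.
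\end{abstract}
\end{frontmatter}

\onehalfspacing
\section{Introduction} \label{sec: intro}
Many hard optimization problems become tractable once one of their dimensions is held constant. Lenstra's algorithm for integer programs in a fixed number of variables~\cite{Lenstra1983} is a familiar case. When such a restriction fails to help, a transparent reduction shows which feature of the model is responsible.

This note provides such a reduction in \textit{bilevel optimization}, where a \textit{leader} commits to a decision and a \textit{follower} answers with an optimal solution of a second problem. The leader may be subject to \textit{coupling constraints}, which involve that answer. If several answers are optimal, then an \textit{optimistic} leader may pick one of them, while a \textit{pessimistic} leader must be prepared for all of them. With linear data and unrestricted dimensions, both variants are strongly $\mathrm{NP}$-hard~\cite{Hansen1992}.

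\subsection{Bilevel Linear Programs}
In a \textit{bilevel linear program} (BLP), the leader chooses $\mathbf{x}$ from a polyhedron $\tilde X\subseteq\mathbb{R}^{n_l}_+$ given by linear inequalities. The follower's feasible set and \textit{reaction set} are
\[
Y(\mathbf{x}) := \big\{\mathbf{y}\in\mathbb{R}^{n_f}_+ :\ \mathbf{A}_f\mathbf{x}+\mathbf{G}_f\mathbf{y}\le\mathbf{h}_f\big\}
\quad\text{and}\quad
R(\mathbf{x}) := \argmin_{\mathbf{y}\in Y(\mathbf{x})}\ \mathbf{d}_f^\top\mathbf{y}.
\]
The follower has $n_f$ variables and, apart from nonnegativity, $m_f$ constraints. All data are rational.

For fixed $n_f$, optimistic BLPs can be solved in polynomial time~\cite{Deng1998,Liu1995}. Ketkov and Prokopyev \cite[Theorem~3]{Ketkov2025} separated the two variants by proving that pessimistic BLPs with fixed $n_f$ are strongly $\mathrm{NP}$-complete. This is the theorem that we reprove; see Table~\ref{tab: complexity}. Buchheim and Duer~\cite{BuchheimDuer2026} have since refined the classification in terms of parameterized complexity, but we know of no other proof of the theorem itself.

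\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Fixed parameter & Optimistic version & Pessimistic version \\
\midrule
$n_f=1$ & $\mathrm{P}$~\cite{Deng1998,Liu1995} & $\mathrm{P}$ (Proposition~\ref{prop: one}) \\
$n_f\ge 2$ & $\mathrm{P}$~\cite{Deng1998,Liu1995} & strongly $\mathrm{NP}$-complete (Theorem~\ref{thm: main}) \\
\bottomrule
\end{tabular}
\caption{BLPs with a fixed number of follower variables. The hard instances in~\cite{Ketkov2025} have three free follower variables, written as six nonnegative ones.}
\label{tab: complexity}
\end{table}

The hardness proof in~\cite{Ketkov2025} starts from the maximum independent set problem and has four steps. A lemma first expresses each condition $x_k\in\{0,1\}$ through a linear program over distributions with two prescribed moments. These programs are then dualized, which yields a common, unbounded feasible set for the follower. Next, the free dual variables are split. Lastly, explicit dual optima are used to justify truncating the set. Membership in $\mathrm{NP}$ is taken from Buchheim~\cite{Buchheim2023}, whose certificate combines an optimal basis of the follower's problem with further bases of programs over its optimal face.

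The present note contributes the following:
\begin{itemize}
\item We write down the follower's feasible set directly, as a polygon in the nonnegative quadrant. The single identity~\eqref{eq: identity} takes the place of the four steps above.
\item We prove membership in $\mathrm{NP}$ with one linear system made of copies of the input constraints, so that no basis inverses or reduced costs are needed.
\item We observe that the case $n_f=1$ is easy, and hence that hardness begins exactly at $n_f=2$.
\end{itemize}

Several ideas are borrowed. From~\cite{Ketkov2025} we keep the indifferent follower, the use of one coupling constraint per disjunction, and the separation of indices by the square $(j-k)^2$. Our test points are planar counterparts of the dual optima given there. Letting the literals of a clause bound an adversary's choice is the device of Nohadani and Sharma~\cite{Nohadani2018} in robust optimization, where each clause has its own uncertain parameter; see also~\cite{Audet1997}. Representing points by tangents of a parabola is standard in computational geometry~\cite{Edelsbrunner1986}. The membership proof rests on Buchheim's idea~\cite{Buchheim2023} of fixing an optimality certificate that does not depend on $\mathbf{x}$, and it uses one copy of $\mathbf{y}$ per coupling constraint, as in~\cite{Henke2025,Zeng2020}.

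Section~\ref{subsec: model} states the problem, and Section~\ref{subsec: poly} treats $n_f=1$. The whole proof of the theorem is in Section~\ref{subsec: np}, which is independent of Section~\ref{subsec: poly}. Section~\ref{sec: conclusion} contains closing remarks.

\textbf{Notation.} Boldface letters stand for vectors and matrices. We write $[m]:=\{1,\ldots,m\}$, and $\prec$ is the strict lexicographic order on $\mathbb{R}^2$.

\section{Complexity of Pessimistic Bilevel Linear Programs} \label{sec: blp}
\subsection{Problem Definition and Feasibility Reformulation} \label{subsec: model}
With coupling constraints indexed by a finite set $J$, the pessimistic problem is
\begin{subequations}
\begin{align}
[\textbf{PBLP}]:\quad \min_{\mathbf{x}\in\tilde X}\ & \max_{\mathbf{y}\in R(\mathbf{x})}\ \mathbf{c}_l^\top\mathbf{x}+\mathbf{d}_l^\top\mathbf{y} \label{eq: objective}\\
\text{s.t. } & \mathbf{a}_j^\top\mathbf{x}+\mathbf{g}_j^\top\mathbf{y}\le h_j \quad \forall\,\mathbf{y}\in R(\mathbf{x}),\ \forall\, j\in J. \label{eq: coupling}
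\end{align}
\end{subequations}
As in~\cite{Ketkov2025}, instances are promised to satisfy the following assumption:
\begin{itemize}
\item[\textbf{A1.}] The set $\tilde X$ and all sets $Y(\mathbf{x})$ with $\mathbf{x}\in\tilde X$ are nonempty polytopes.
\end{itemize}
In particular, $R(\mathbf{x})$ is a nonempty polytope for each $\mathbf{x}\in\tilde X$.

The decision version of [\textbf{PBLP}] asks whether some feasible $\mathbf{x}$ has objective value at most a given $\theta\in\mathbb{Q}$. This bound says that $\mathbf{c}_l^\top\mathbf{x}+\mathbf{d}_l^\top\mathbf{y}\le\theta$ for all $\mathbf{y}\in R(\mathbf{x})$, so it is one more constraint of the form~\eqref{eq: coupling}. Conversely, feasibility is the special case with zero leader objective and $\theta=0$. The decision version is therefore equivalent to:
\begin{itemize}
\item[] [\textbf{PBLP-D}]: Is there a \textit{feasible} leader decision, i.e., a point $\mathbf{x}\in\tilde X$ that satisfies~\eqref{eq: coupling}?
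\end{itemize}

We use two textbook facts about linear programming \cite[Chapters~10 and~13]{Schrijver1986}. Rational linear programs can be solved in polynomial time, and a solvable system of rational linear inequalities has a rational solution whose encoding length is polynomial in that of the system.

\subsection{Polynomial-Time Solvability} \label{subsec: poly}
The next observation serves only to show that the dimension in Theorem~\ref{thm: main} cannot be lowered.

\begin{proposition} \label{prop: one}
Under Assumption \textbf{A1}, problem {\upshape[\textbf{PBLP}]} with $n_f=1$ can be solved in polynomial time.
\end{proposition}
\begin{proof}
By \textbf{A1}, follower constraints that do not involve $y$ hold throughout $\tilde X$. Solving the others, including $y\ge0$, for $y$ gives $Y(\mathbf{x})=[\max_p L_p(\mathbf{x}),\,\min_q U_q(\mathbf{x})]$ with two nonempty families of affine functions. For each of the $O(m_f^2)$ pairs $(p,q)$, consider the polytope of all $\mathbf{x}\in\tilde X$ at which $L_p$ attains the maximum and $U_q$ attains the minimum. These polytopes cover $\tilde X$.

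On such a polytope, $R(\mathbf{x})$ equals $\{L_p(\mathbf{x})\}$ if $d_f>0$, $\{U_q(\mathbf{x})\}$ if $d_f<0$, and $[L_p(\mathbf{x}),U_q(\mathbf{x})]$ if $d_f=0$. Only the endpoints of $R(\mathbf{x})$ matter in \eqref{eq: objective} and~\eqref{eq: coupling}, and they are affine in $\mathbf{x}$. Hence one linear program per pair suffices.
\end{proof}

\subsection{\textit{NP}-Completeness Result} \label{subsec: np}
We start with membership, for which $n_f$ need not be fixed.

\begin{lemma} \label{lem: membership}
Under Assumption \textbf{A1}, problem {\upshape[\textbf{PBLP-D}]} is in $\mathrm{NP}$.
\end{lemma}
\begin{proof}
Feasibility of a rational $\mathbf{x}\in\tilde X$ can be checked in polynomial time: solve the follower's linear program, and then maximize each $\mathbf{g}_j^\top\mathbf{y}$ over $R(\mathbf{x})$. It remains to show that if a feasible $\bar{\mathbf{x}}$ exists, then there is one of polynomial encoding length.

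Write $Y(\mathbf{x})=\{\mathbf{y}:\mathbf{G}\mathbf{y}\le\mathbf{b}(\mathbf{x})\}$, where $\mathbf{b}$ is affine and the nonnegativity rows are included. Call $\mathbf{y}$ a \textit{$j$-worst response} to $\mathbf{x}$ if it maximizes $\mathbf{g}_j^\top\mathbf{y}$ over $R(\mathbf{x})$. Equivalently, it lexicographically minimizes the linear map $F_j(\mathbf{y}):=(\mathbf{d}_f^\top\mathbf{y},\,-\mathbf{g}_j^\top\mathbf{y})$ over $Y(\mathbf{x})$. For each $j\in J$, choose a $j$-worst response $\bar{\mathbf{y}}^j$ to $\bar{\mathbf{x}}$, and let $T_j$ be the set of tight rows in $\mathbf{G}\bar{\mathbf{y}}^j\le\mathbf{b}(\bar{\mathbf{x}})$. These points solve the linear system
\[
\mathbf{x}\in\tilde X,\qquad
\mathbf{G}\mathbf{y}^j\le\mathbf{b}(\mathbf{x})\ \text{ with equality in the rows } T_j,\qquad
\mathbf{a}_j^\top\mathbf{x}+\mathbf{g}_j^\top\mathbf{y}^j\le h_j \qquad (j\in J).
\]
The system consists of polynomially many copies of input constraints, so it has a solution $(\mathbf{x},(\mathbf{y}^j)_{j\in J})$ of polynomial encoding length.

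We claim that $\mathbf{y}^j$ is a $j$-worst response to this $\mathbf{x}$. Otherwise, some $\mathbf{z}\in Y(\mathbf{x})$ has $F_j(\mathbf{z})\prec F_j(\mathbf{y}^j)$. The direction $\mathbf{v}:=\mathbf{z}-\mathbf{y}^j$ then satisfies $F_j(\mathbf{v})\prec\mathbf{0}$ and $(\mathbf{G}\mathbf{v})_i\le0$ for all $i\in T_j$. The rows outside $T_j$ are slack at $(\bar{\mathbf{x}},\bar{\mathbf{y}}^j)$. Thus, for small $\delta>0$, the point $\bar{\mathbf{y}}^j+\delta\mathbf{v}$ lies in $Y(\bar{\mathbf{x}})$ and has a smaller value of $F_j$ than $\bar{\mathbf{y}}^j$, a contradiction. Each coupling constraint therefore holds at a response that is worst for it, and $\mathbf{x}$ is feasible.
\end{proof}

For hardness, we reduce from the following $\mathrm{NP}$-complete problem~\cite{Garey1979}:
\begin{itemize}
\item[] [\textbf{3SAT}]: Given clauses $C_1,\ldots,C_m$, each with three literals in the variables $x_1,\ldots,x_n$, is there an $\mathbf{x}\in\{0,1\}^n$ at which every clause has a literal of value $1$?
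\end{itemize}
Here, a literal $\ell$ is identified with the affine function $\ell(\mathbf{x})=x_i$ or $\ell(\mathbf{x})=1-x_i$.

\begin{theorem} \label{thm: main}
For every fixed $n_f\ge2$, the decision version of {\upshape[\textbf{PBLP}]} under Assumption \textbf{A1} is strongly $\mathrm{NP}$-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem: membership}. It is enough to prove hardness for $n_f=2$, since we can add follower variables that range over $[0,1]$ and appear nowhere else.

Given an instance of [\textbf{3SAT}], let $t_j(\mathbf{y}):=2jy_1-y_2-j^2$ for $j\in[m]$. The line $t_j(\mathbf{y})=0$ is the tangent of the parabola $y_2=y_1^2$ at $(j,j^2)$, and
\begin{equation} \label{eq: identity}
t_j(k,\,k^2-\varepsilon)=\varepsilon-(j-k)^2 .
\end{equation}
Let both objective functions be zero, so that $R(\mathbf{x})=Y(\mathbf{x})$. Take $\tilde X:=[0,1]^n$,
\begin{equation} \label{eq: follower}
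Y(\mathbf{x}):=\big\{\mathbf{y}\in[0,m^2]^2:\ t_j(\mathbf{y})\le 1-\ell(\mathbf{x})\quad\forall\, j\in[m],\ \forall\,\ell\in C_j\big\},
\end{equation}
and the coupling constraints
\begin{equation} \label{eq: tangents}
t_j(\mathbf{y})\le0\quad\forall\,\mathbf{y}\in Y(\mathbf{x}),\ \forall\, j\in[m].
\end{equation}
For $\mathbf{x}\in\tilde X$, every right-hand side $1-\ell(\mathbf{x})$ lies in $[0,1]$. Hence $\mathbf{0}\in Y(\mathbf{x})$, and \textbf{A1} holds. The instance is built in polynomial time, and its data are integers of absolute value at most $2m^2$. Strong $\mathrm{NP}$-hardness thus follows once we show that it is feasible exactly when the formula is satisfiable.

Suppose that $\mathbf{x}\in\{0,1\}^n$ satisfies the formula. Each clause $C_j$ has a literal with $\ell(\mathbf{x})=1$, so $t_j(\mathbf{y})\le0$ is itself one of the constraints in~\eqref{eq: follower}. Hence $\mathbf{x}$ is feasible.

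Conversely, suppose that $\mathbf{x}\in[0,1]^n$ is feasible. Fix $k\in[m]$ and put
\[
\varepsilon:=\min_{\ell\in C_k}\big(1-\ell(\mathbf{x})\big)\in[0,1],
\qquad
\mathbf{y}:=(k,\,k^2-\varepsilon)\in[0,m^2]^2 .
\]
By~\eqref{eq: identity}, we have $t_k(\mathbf{y})=\varepsilon$, and $t_j(\mathbf{y})\le\varepsilon-1\le0$ for $j\ne k$. So $\mathbf{y}\in Y(\mathbf{x})$, and~\eqref{eq: tangents} with $j=k$ forces $\varepsilon=0$. Every clause therefore has a literal of value exactly $1$ at $\mathbf{x}$. Rounding down the fractional coordinates of $\mathbf{x}$ does not affect these literals and gives a satisfying assignment.
\end{proof}

The construction has a simple picture. The coupling constraints ask the follower's polygon to stay above $m$ tangents of a parabola. The follower is bounded by the same lines, except that the $k$-th line is lowered unless a literal of $C_k$ has value $1$. No tangent is redundant, so lowering any of them lets the follower pass below it.

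\section{Conclusion} \label{sec: conclusion}
Pessimistic BLPs are hard with two follower variables because a polygon can have arbitrarily many edges, and each coupling constraint can test a different edge. An interval has only two endpoints, which is why the problem with one follower variable is easy.

In our instances, the numbers of leader variables, follower constraints and coupling constraints all grow with the formula. Unless $\mathrm{P}=\mathrm{NP}$, none of them can be fixed together with $n_f$; see \cite[Theorem~2 and Corollaries~1 and~2]{Ketkov2025}. We have not revisited those algorithms or the results of~\cite{Ketkov2025} on quadratic objectives. It would be useful to have equally direct proofs for them.

\end{document}
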